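# The Trade-Off between Storage and Evaluations for Large-Scale Monotone Equations with a Separable Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $G(x)+\Phi(x)=0$ in $n$ unknowns, where both terms are monotone and $L$-Lipschitz, $G$ is a cheap black box, and the expensive term $\Phi$ acts separately on blocks of $k$ unknowns. In each round, a method evaluates $\Phi$ once and $G$ polynomially often, and it passes $nS$ bits to the next round. Suppose that a solution has norm at most $R$ and that a residual of $LR/K$ is required. For fixed $k\ge2$, $n\ge K^{48}$, and $S$ at least of order $\log^3(nK)$, we prove that the optimal number of rounds is
$$\max\{K/S^{2/(k-1)},\ K^{(k-1)/(k+1)}\}$$
up to factors polylogarithmic in $nK$. The upper bound is deterministic, and the lower bound holds for randomized methods. Thus, low-storage methods need nearly $K$ rounds even for $k=2$, although about $K^{1/3}$ rounds suffice with more storage. For $k=1$, both $S$ and the number of rounds can be polylogarithmic.

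## 1. Introduction

Large systems of monotone equations arise in signal recovery, equilibrium problems, and discretized differential equations. A mapping $F:\mathbb R^n\to\mathbb R^n$ is monotone if
$$(F(x)-F(y))^T(x-y)\ge0,\qquad \forall x,y\in\mathbb R^n. \tag{1}$$

For large $n$, methods are often chosen for their low storage. Solodov and Svaiter [1] introduced the hyperplane projection scheme. Zhang and Zhou [2] combined it with spectral gradient directions, and Xiao and Zhu [3] combined it with conjugate gradient directions. Guan and Wang [4] proposed a modified Polak–Ribière–Polyak version with a longer projection step. On two separable test problems, their methods handled millions of unknowns, whereas the Newton method ran out of memory. This raises a question: how many evaluations does a method lose by keeping its storage low?

We answer this question for equations with a separable part:
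$$F(x)=G(x)+\Phi(x)=0,\qquad \Phi(x)=(\Phi_1(x_1),\dots,\Phi_m(x_m)), \tag{2}$$
where $x_j\in\mathbb R^k$ and $n=mk$. One may think of $\Phi_j$ as an expensive local law and of $G$ as a cheap coupling. The two separable mappings in [4] have $k=1$ and $G=0$.

**Assumption 1.**

(i) The mappings $G,\Phi_1,\dots,\Phi_m$ are monotone and $L$-Lipschitz.

(ii) Equation (2) has a solution $x^*$ with $\|x^*\|\le R$.

Given $L$, $R$, and an integer $K\ge2$, the task is to find $x\in\mathbb R^n$ with
$$\|F(x)\|\le LR/K. \tag{3}$$

We measure storage as Woodworth and Srebro [5] do. A *$(T,S,Q)$-method* works in $T$ rounds and has a state of $nS$ bits, initially zero. In each round, it reads the state, evaluates $\Phi$ at one point, and writes a new state. Before and after this evaluation, it may evaluate $G$ at adaptively chosen points, at most $Q$ times in total. The output is computed from the last state with at most $Q$ further evaluations of $G$.

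Computation and workspace within a round are free, and so are the round number and a random seed. The method *solves* (3) if it succeeds with probability at least $2/3$ on every problem satisfying Assumption 1. In finite precision, this model includes conjugate gradient projection methods, limited-memory quasi-Newton methods, and splitting methods with iterative inner solvers for $G$.

If the structure of (2) is ignored, $O(K)$ evaluations and a few vectors suffice [6], and this count is optimal in large dimension regardless of storage [7]. Sliding methods [8] count the evaluations of two terms separately but do not use separability. For convex minimization, separability was exploited by Hochbaum and Shanthikumar [9] and by Dong et al. [10], without a limit on storage.

Limits on storage have been studied for unstructured nonsmooth problems. Marsden et al. [11], Blanchard et al. [12], and Chen and Peng [13] showed that convex minimization with small memory needs a superlinear number of queries. Blanchard [14] showed that gradient descent is Pareto optimal for feasibility problems. These bounds do not match the known algorithms over the whole range of storage, and we know of no earlier matching trade-off for monotone equations.

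In this paper, we prove such a trade-off. Fix $k\ge2$. Let $n\ge K^{48}$, let $S$ be at least of order $\log^3(nK)$, and let $Q$ be a sufficiently large polynomial in $nK$. Then the least possible $T$ is
$$\max\left\{\frac{K}{S^{2/(k-1)}},\ K^{(k-1)/(k+1)}\right\} \tag{4}$$
up to factors polylogarithmic in $nK$. The lower bound uses a nonlinear $G$ that is available only through evaluations.

Several ingredients come from earlier work. The method uses Fitzpatrick's linearization of monotonicity [15], exponential weights [16], and blockwise centroid cuts as in [10]. The lower bound uses Minty's parametrization [17] and a chain of hidden, nearly orthogonal vectors in the tradition of [18]. Its information argument adapts ideas from bounded-storage cryptography [19] and from pointer chasing with a random oracle [20].

Section 2 presents the method and its complexity. Section 3 proves the lower bound. Section 4 combines the two results, and Section 5 concludes. Throughout, $\ell=\log(nK)$, constants depend only on $k$, and "polynomially bounded" means at most $(nK)^{O(1)}$.

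## 2. A Cutting Method with Tables

In this section, we construct a method that stores a table for each $\Phi_j$. An integer $N\ge1$ sets the resolution of the tables.

By scaling, let $L=R=1$. Moving the constant $G(0)$ into $\Phi$, we may assume $G(0)=0$, so that $\|\Phi(0)\|\le2$. Put
$$\mu=\frac1{2K},\qquad \Psi_j(u)=\Phi_j(u)+\mu u,\qquad X=[-1,1]^k .$$
The equation $G(x)+\Psi(x)=0$ has a unique solution $x^\mu$. Monotonicity gives $(x^\mu)^T(x^\mu-x^*)\le0$. Hence $\|x^\mu\|\le1$ and $\|F(x^\mu)\|\le\mu$, and every point within $\mu/2$ of $x^\mu$ satisfies (3).

For $v=(h,x,y,t)$ and $v'=(h',x',y',t')$ in $\mathbb R\times\mathbb R^k\times\mathbb R^k\times\mathbb R$, define
$$B(v,v')=ht'+h't-x^Ty'-x'^Ty .$$
Then $|B(v,v')|\le\|v\|\|v'\|$. The vector $o=(0,0,0,1)$ satisfies $B(o,v)=h$. We write $[x,y,s]=(1,x,y,x^Ty+s)$ and call $s$ the *slack*. Direct calculation gives
$$B([x,y,s],[x',y',s'])=(x-x')^T(y-y')+s+s'. \tag{5}$$
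A convex combination $\sum_i\pi_i[x_i,y_i,s_i]$ with means $\bar x,\bar y$ has slack
$$\sum_i\pi_i\big(s_i+(x_i-\bar x)^T(y_i-\bar y)\big). \tag{6}$$

For $u\in X$ and $x\in X^m$, let
$$P_j(u)=[u,\Psi_j(u),0],\qquad \Gamma_j(x)=[x_j,-G_j(x),0].$$
Notice that $P_j(x^\mu_j)=\Gamma_j(x^\mu)$. A family $c_j=[a_j,b_j,s_j]$ with $a_j\in X$ and $\|b_j\|\le\sqrt n$ is called a *$\sigma$-certificate* if
$$B(c_j,P_j(u))\ge0\quad(\forall j,\ u\in X),\qquad \sum_jB(c_j,\Gamma_j(x))\le\sigma\quad(\forall x\in X^m). \tag{7}$$
Since $u^T\Psi_j(u)\ge\mu\|u\|^2-2\|u\|\ge-1/\mu$, the family $c_j=[0,0,1/\mu]$ is an $(m/\mu)$-certificate. For any $\sigma$-certificate, define
$$c_j^+=[a_j,b_j,2s_j+\sigma/m],\qquad e_j(v)=B(c_j^+,v).$$

**Lemma 1.** *A $\sigma$-certificate satisfies $0\le s_j\le\sigma$ and*
$$e_j(P_j(u))\ge\frac\mu2\|u-a_j\|^2+\frac\sigma m,\qquad \sum_je_j(\Gamma_j(x))\le3\sigma \tag{8}$$
*for all $u\in X$ and $x\in X^m$. Consequently, $\|a-x^\mu\|^2\le4\sigma/\mu$.*

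**Proof.** Taking $u=a_j$ and $x=a$ in (7) gives $s_j\ge0$ and $\sum_js_j\le\sigma$. The second inequality of (8) follows.

Let $u'=(u+a_j)/2$. By (7) and strong monotonicity,
$$(u-a_j)^T(\Psi_j(u')-b_j)+2s_j\ge0,\qquad (u-a_j)^T(\Psi_j(u)-\Psi_j(u'))\ge\frac\mu2\|u-a_j\|^2 .$$
Adding these gives the first inequality of (8). The last claim follows by applying both inequalities at $x^\mu$. ∎

It therefore suffices to reach $\sigma\le\mu^3/16$. We describe one *phase*, which starts from a $\sigma$-certificate with $\mu^3/16<\sigma\le m/\mu$ and divides $\sigma$ by 7.

Let $s_0=\sigma/(400m)$. A *record* of block $j$ at $u\in X$ is the vector $[u,\tilde y,s_0]$, where $\tilde y$ is $\Psi_j(u)$ rounded with error at most $s_0/(2\sqrt k)$. The value $\tilde y$ takes $O(\ell)$ bits. Since $X$ has diameter $2\sqrt k$, identity (5) shows that every record $g$ of block $j$ satisfies
$$B(g,c_j)\ge0,\qquad B(g,P_j(u'))\ge0\quad(\forall u'\in X). \tag{9}$$

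Let $I\ge0$ be the least integer with $4^{-I}\le\sigma/(64km)$. The *table* of block $j$ consists of records at the projections onto $X$ of the points
$$a_j+2^{-i}z/N,\qquad 0\le i\le I,\quad z\in\mathbb Z^k,\quad \|z\|_\infty=N. \tag{10}$$
These points lie on the surfaces of nested cubes. All tables together cost $O(N^{k-1}\ell)$ evaluations of $\Phi$.

Let $C_j$ be the compact convex set of vectors $w=(1,x,y,t)$ such that $x\in X$, $\|y\|\le\rho$, $|t|\le\rho$, and
$$e_j(w)\ge\frac\mu2\|x-a_j\|^2+\frac\sigma m,\qquad B(g,w)\ge0 \tag{11}$$
for every record $g$ of block $j$ made in this phase. We take a sufficiently large, polynomially bounded $\rho$. By (8) and (9), $C_j$ then contains all points $P_j(u)$. It also contains all $(1,x,y,t)$ with $\|x\|,\|y\|,|t-\rho/2|\le1$, whichever records are made.

The next lemma shows what the tables achieve.

**Lemma 2.** *Once the table is stored, every $w=[x,y,s]\in C_j$ satisfies*
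$$-s\le\Lambda e_j(w),\qquad \Lambda=2+32kK/N^2. \tag{12}$$

**Proof.** Suppose first that $\|x-a_j\|_\infty\ge2^{-I}$. There are $i\le I$ and $\theta\in[1/2,1]$ such that $x'=a_j+\theta(x-a_j)\in X$ satisfies $\|x'-a_j\|_\infty=2^{-i}$. Thus $x'$ lies in a cell of the grid (10). The intersection of this cell with $X$ is a box whose vertices are table points. By (11), its diameter $d$ satisfies
$$d^2\le k\|x-a_j\|^2/N^2\le4kKe_j(w)/N^2 .$$
If $\|x-a_j\|_\infty<2^{-I}$, take $\theta=1$ and use the whole smallest cube as the cell. In this case, $d^2\le\sigma/(16m)$.

In both cases, some convex combination of the vertex records has the form $\bar g=[x',\bar y,\bar s]$. Since $\Psi_j$ is 2-Lipschitz and $d\le2\sqrt k$, formula (6) gives $\bar s\le2d^2+3s_0$.

The vector $w'=\theta w+(1-\theta)c_j$ has the same $x$-part as $\bar g$. By (5) and (6), its slack is
$$s'=\theta^2s+\theta(1-\theta)e_j(w)+(1-\theta)\big(s_j-\theta(2s_j+\sigma/m)\big).$$
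The last term is nonpositive because $\theta\ge1/2$. By (9) and (11), we have $0\le B(\bar g,w')=\bar s+s'$. Therefore,
$$-s\le e_j(w)+4\bar s\le e_j(w)+8d^2+12s_0 .$$
The bounds on $d$ and the inequality $e_j(w)\ge\sigma/m$ give (12). ∎

We now put weights on the convex sets
$$V_j=\{w/e_j(w):w\in C_j\},$$
which lie in hyperplanes of dimension $q=2k+1$. The preceding bounds provide a polynomially bounded $\Omega\ge m$ with the following properties:

- every $v\in V_j$ has $\|v\|\le\Omega$ and $h\ge1/\Omega$;
- $V_j$ contains a $q$-dimensional ball of radius $1/\Omega$;
- the vectors $\Gamma_j(x)$ and $c_j^+-(3\sigma/m)o$ have norm at most $\Omega$.

We may assume that $\Omega$ exceeds any required constant. Set
$$\eta=500q\ln\Omega\le\Omega,\qquad \delta=\eta/\lceil200\eta\Omega^4\rceil .$$
For vectors $W_j\in\mathbb R^{2k+2}$, define
$$Z_j=\int_{V_j}\exp(-B(W_j,v))\,dv,\qquad Z=\sum_jZ_j .$$
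We also define $h_j>0$ and $w_j\in C_j$ by
$$\int_{V_j}v\exp(-B(W_j,v))\,dv=h_jw_j .$$
Since $e_j=1$ on $V_j$, we have $Z_j=h_je_j(w_j)$.

**Algorithm 1: One phase of the cutting method.**

*Step 0.* Compute the tables, and set $W_j=0$ for all $j$.

*Step 1.* Replace $W_j$ by $W_j+\lambda_jo$, where $\lambda$ minimizes $Z$ subject to $\sum_j\lambda_j=0$. Compute $w_j=[x_j,y_j,r_j]$ and $E=\sum_je_j(w_j)$.

*Step 2.* Consider the two families $D_j=\Gamma_j(x)$ and $D_j=c_j^+-(3\sigma/m)o$.

- (Move.) If one of them satisfies $\sum_jB(D_j,w_j)\ge-E/200$, replace $W_j$ by $W_j+\delta D_j$ for all $j$.
- (Cut.) Otherwise, evaluate $\Phi(x)$ and make a record at $x_j$ for each $j$ in $J=\{j:r_j<-E/(400m)\}$.

*Step 3.* If $\eta/\delta$ moves have been made, return $c_j'=(20W_j/\eta+c_j^+)/21$. Otherwise, go to Step 1.

The minimum in Step 1 exists because $Z\to\infty$ when some $\lambda_j\to-\infty$. At the minimum, all $h_j$ are equal, and hence $h_j=Z/E$. Moreover, the monotonicity of $G$ and (8) show that, at all times,
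$$\sum_jB(W_j,\Gamma_j(x'))\le0,\qquad\forall x'\in X^m. \tag{13}$$

**Lemma 3.** *Throughout a phase, $B(W_j,v)\ge-\eta/20$ for all $j$ and $v\in V_j$. The cuts decrease $\ln Z$ by at most $\eta/20$ in total.*

**Proof.** Initially, $Z\le m(2\Omega)^q\le\Omega^{10q}=\exp(\eta/50)$. Step 1 and the cuts do not increase $Z$. Since $\exp(-b)\le1-b+b^2$ for $|b|\le1$, a move multiplies $Z$ by at most
$$1+\delta/200+\delta^2\Omega^4\le1+\delta/100 .$$
Thus the moves increase $\ln Z$ by at most $\eta/100$ in total, and $Z\le\exp(3\eta/100)$.

Next, we bound $W_j$. The moves contribute at most $\Omega^3$ to $|B(W_j,v)|$ on $V_j$. Let $\bar\lambda_j$ be the sum of the shifts made in Step 1. If $\bar\lambda_j<0$, then
$$Z\ge\Omega^{-2q}\exp(-\Omega^3+|\bar\lambda_j|/\Omega),$$
so $|\bar\lambda_j|\le\Omega^5$. Since $\sum_j\bar\lambda_j=0$, all $|\bar\lambda_j|$ are at most $\Omega^6$. Hence $|B(W_j,\cdot)|\le\Omega^8$ on $V_j$.

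Fix $v\in V_j$, and shrink the inscribed ball toward $v$ by the factor $1/(2\Omega^8)$. On the resulting subset of $V_j$, we have $B(W_j,\cdot)\le B(W_j,v)+1$. Integrating over this subset gives
$$Z_j\ge\Omega^{-10q}\exp(-B(W_j,v))=\exp(-\eta/50-B(W_j,v)). \tag{14}$$
Together with the upper bound on $Z$, this proves the first claim.

By (13) at $x^\mu$, some block has a point $v\in V_j$ with $B(W_j,v)\le0$. So (14) gives $Z\ge\exp(-\eta/50)$ at all times. The total decrease is therefore at most $\eta/50+\eta/100+\eta/50=\eta/20$. ∎

**Lemma 4.** *A phase makes $O(\Lambda\ell)$ cuts, which create $O(m\ell)$ records in total. It returns a $(\sigma/7)$-certificate.*

**Proof.** At a cut, both tests in Step 2 fail. The first failure means $\sum_jr_j<-E/200$, and the second implies $E<3\sigma$. Also, $E\ge\sigma$ by (11).

For $j\in J$, the new record $g$ satisfies $B(g,w_j)=r_j+s_0<0$. It therefore removes a half-space containing the centroid $w_j/e_j(w_j)$ of the log-concave weight on $V_j$. By Grünbaum's inequality for log-concave densities [21], a half-space containing the centroid carries at least a fraction $\exp(-1)>1/3$ of the mass. Hence $\ln Z$ decreases by at least $\sum_{j\in J}e_j(w_j)/(3E)$.

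Since $\sum_{j\in J}(-r_j)>E/400$, Lemma 2 and (11) give
$$\frac1E\sum_{j\in J}e_j(w_j)\ge\max\left\{\frac1{400\Lambda},\ \frac{|J|}{3m}\right\}.$$
Both counts now follow from Lemma 3 and $\eta=O(\ell)$.

At the end, $W_j$ has first coordinate $\eta$, so $c_j'$ has first coordinate 1. Its $x$-part and $y$-part satisfy the required bounds by convexity. Lemma 3 gives $B(W_j,P_j(u))\ge-(\eta/20)e_j(P_j(u))$, which is the first condition in (7) for $c'$. By (8) and (13), the second condition holds with $3\sigma/21=\sigma/7$. ∎

**Theorem 1.** *Suppose that Assumption 1 holds. For every $k\ge1$ and $1\le N\le K$, a deterministic $(T,S,Q)$-method solves (3) with*
$$T=O\big((N^{k-1}+K/N^2)\,\ell^2\big),\qquad S=O(N^{k-1}\ell^3),\qquad Q=(nK)^{O(1)} .$$

**Proof.** By Lemmas 1 and 4, $O(\ell)$ phases suffice. Each phase uses $O((N^{k-1}+\Lambda)\ell)$ evaluations of $\Phi$, makes $O(mN^{k-1}\ell)$ records, and evaluates $G$ polynomially often.

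The computation depends on $\Phi$ only through the rounded values $\tilde y$. We let the state encode the list of all these values. In each round, the method repeats the computation from the beginning, reading values from the list until a new evaluation of $\Phi$ is needed. It then makes this evaluation and appends the rounded values. This gives the stated bounds. ∎

## 3. A Lower Bound

In this section, we show that no method can use its storage substantially better than Algorithm 1. The notation is independent of Section 2.

The idea is to hide a table of random signs in $\Phi$ and a path through a binary tree in $G$. The next turn of the path is encoded by parities of table entries. The positions of these entries become known only when the current node is reached. A method that cannot store the table must therefore return to $\Phi$ every few levels.

Let $k\ge2$ and $n\ge K^{48}$. Suppose that the positive integers $T,S,Q$ satisfy
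$$T\min\{S,T\}^{2/(k-1)}<\frac{cK}{\log^2(KQ)}, \tag{15}$$
where $c>0$ is a sufficiently small constant. In particular, $K$ exceeds any required constant. Set
$$r=\lfloor m/2\rfloor,\qquad A=320k\min\{S,T\},\qquad p=\lceil23\log_2K\rceil,\qquad w=K^{21},$$
$$H=\lceil10\log_2(KQ)\rceil,\qquad D=2(2T+1)H,\qquad \nu=672/K .$$
By a packing argument, there are unit vectors $u_1,\dots,u_A\in\mathbb R^k_+$ with mutual angles at least $2\rho$, where $\rho\le1/2$ is a constant multiple of $A^{-1/(k-1)}$. Put
$$\vartheta=\rho/10,\qquad \gamma=(2/p)\sin^2\vartheta .$$
Since $D/\gamma=O(pHTA^{2/(k-1)})$, condition (15) gives
$$\nu\le\frac{\gamma}{6D},\qquad p,D\le K,\qquad r\ge K^{47},\qquad \frac{(wp)^2}{r}\le K^{-3}. \tag{16}$$

We first construct the blocks of $\Phi$. For signs $\xi\in\{\pm1\}^A$ and a unit vector $u$, let
$$\phi(u)=\frac1{10}\sum_{i=1}^A\xi_i\big(\rho-\angle(u,u_i)\big)_+ .$$
For $a\in\mathbb R^k$ with positive part $a_+\ne0$, put $u=a_+/\|a_+\|$ and
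$$g_\xi(a)=\|a_+\|\,(\cos\phi(u),\sin\phi(u),0,\dots,0). \tag{17}$$
Put $g_\xi(a)=0$ if $a_+=0$.

**Lemma 5.** *There is a monotone 8-Lipschitz mapping $\varphi_\xi:\mathbb R^k\to\mathbb R^k$ such that*
$$x+\varphi_\xi(x)=a\iff 2x-a=g_\xi(a). \tag{18}$$
*The value $\varphi_\xi(x)$ depends on at most one sign $\xi_i$, whose index is determined by $x$.*

**Proof.** The terms of $\phi$ are nonzero on disjoint caps, so $\phi$ is $(1/10)$-Lipschitz with respect to angles. The passage from $a_+$ to $g_\xi(a)$ preserves norms and does not increase angles. Hence $g_\xi$ is nonexpansive.

Where $a_+\ne0$, let $f=g_\xi(a)/\|a_+\|$. Since $u\ge0$, we have $f^Tu\ge-1/20$. At almost every such point,
$$v^Tg_\xi'(a)v\ge(v^Tf)(u^Tv)-\frac{\|v\|^2}{10}\ge\left(\frac{f^Tu-1}2-\frac1{10}\right)\|v\|^2\ge-\frac34\|v\|^2 .$$
Elsewhere, the derivative vanishes almost everywhere. Thus $h_\xi=(\mathrm{Id}+g_\xi)/2$ is strongly monotone with modulus $1/8$, and it has an 8-Lipschitz inverse on $\mathbb R^k$.

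Define $\varphi_\xi=h_\xi^{-1}-\mathrm{Id}$. Then (18) holds. Differences at two points satisfy
$$\Delta x=(\Delta a+\Delta g)/2,\qquad \Delta\varphi=(\Delta a-\Delta g)/2 .$$
Hence $\Delta x^T\Delta\varphi\ge0$ and $\|\Delta\varphi\|\le\|\Delta a\|\le8\|\Delta x\|$.

Let $O_i$ be the set of points $a$ at which the $i$th term of $\phi$ is nonzero. Define $h^0$ by omitting all terms of $\phi$, and define $h^i$ by keeping only term $i$. By the same argument, both are bijections. They agree outside $O_i$, so $h^i(O_i)=h^0(O_i)$. Consequently, $h_\xi^{-1}=(h^i)^{-1}$ on $h^0(O_i)$, and $h_\xi^{-1}=(h^0)^{-1}$ outside these disjoint sets. ∎

Choose a uniformly random table $\xi\in\{\pm1\}^{r\times A}$. Let $g$ and $\varphi$ act on $(\mathbb R^k)^r$ blockwise, using row $j$ of the table in block $j$.

Next, we construct the tree. Its *nodes* are the sign strings of length less than $D$. Choose $\beta\in\{\pm1\}^D$ uniformly. The *path* consists of the nodes $\tau_t=(\beta_1,\dots,\beta_t)$ for $0\le t<D$.

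Independently of these choices and of each other, the nodes receive $wp$ *positions* $(j,i)$ in the table. The positions of a node are uniform, conditioned on their blocks $j$ being distinct. They are divided into $w$ *groups* of size $p$. Let $\chi_{\tau,l}$ be the product of the table signs in group $l$ of node $\tau$.

Each group also has a *label* $\pi_{\tau,l}\in\{\pm1\}$. Off the path, the labels are independent and uniform. On the path, we set
$$\pi_{\tau_t,l}=\beta_{t+1}\chi_{\tau_t,l}. \tag{19}$$

Let $\mathcal G$ be the event that any two distinct nodes share fewer than $D$ blocks. By (16) and a union bound,
$$\Pr(\mathcal G^c)\le4^D\big((wp)^2/r\big)^D\le4K^{-3}. \tag{20}$$
We call the data *valid* if $\mathcal G$ holds and no two path nodes share a block. The data are invalid with probability at most $4K^{-3}+D^2K^{-3}\le2/K$.

Let $v_\tau\in(\mathbb R^k)^r$ be the unit vector that has $u_i/\sqrt{wp}$ in block $j$ for each position $(j,i)$ of $\tau$, and is zero elsewhere. For $\epsilon\in\{\pm1\}^p$, let
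$$\omega(\epsilon)=p^{-1/2}(\cos\vartheta,\epsilon_i\sin\vartheta)_{i=1}^p\in\mathbb R^{2p}.$$
Let $e_0,e_{+1},e_{-1}$ be an orthonormal basis of $\mathbb R^3$. For $\pi=\pm1$, prescribe
$$\Xi_\pi(\lambda\omega(\epsilon))=\lambda\left(\sqrt{1-\gamma}\,e_0+\sqrt\gamma\,e_{\pi\epsilon_1\cdots\epsilon_p}\right),\qquad\lambda\ge0. \tag{21}$$
This mapping preserves norms. It does not decrease inner products, because $\omega(\epsilon)^T\omega(\epsilon')\le1-\gamma$ for $\epsilon\ne\epsilon'$. So it is nonexpansive. By Kirszbraun's theorem [22], it extends to a nonexpansive mapping $\Xi_\pi:\mathbb R^{2p}\to\mathbb R^3$.

For $b\in(\mathbb R^k)^r$, let $b_{\tau,l}\in\mathbb R^{2p}$ collect the first two coordinates of the blocks in group $l$ of $\tau$. Define
$$y_\tau(b)=\frac1{\sqrt w}\sum_{l=1}^w\Xi_{\pi_{\tau,l}}(b_{\tau,l}),\qquad \bar y_\tau=\left(1-\frac{\nu}{\|y_\tau\|}\right)_+y_\tau,$$
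with $\bar y_\tau=0$ if $y_\tau=0$. If $\tau$ has parent $\tau'$ and last sign $s$, put
$$c_\tau(b)=\sqrt{(e_0^T\bar y_\tau)^2+(e_s^T\bar y_{\tau'})^2}.$$
At the root, replace the second square by $\gamma$. With $\Pi$ denoting projection onto the ball of radius $\sqrt D$, set
$$U(b)=(1-2\nu)\sum_\tau c_\tau(\Pi b)\,v_\tau .$$
The hard problem has unknowns $z=(x,a)\in(\mathbb R^k)^{2r}$ and is given by
$$G(z)=\Big(x-a,\ \tfrac12\big(a-U(2x-a)\big)\Big),\qquad \Phi(z)=(\varphi(x),0). \tag{22}$$
If $m$ is odd, we let $G$ be the identity and $\Phi=0$ on the remaining block.

For $\|b\|\le\sqrt D$, call block $j$ *heavy* if $\|b_j\|>\nu/(2\sqrt{wp})$. We say that $b$ *touches* a node if at least $K^{18}$ of the node's blocks are heavy. An evaluation of $G$ at $(x,a)$ touches the nodes touched by $\Pi(2x-a)$.

**Lemma 6.** *Let $\|b\|\le\sqrt D$. If $b$ does not touch $\tau$, then $\|y_\tau(b)\|\le\nu$, so $\bar y_\tau(b)=0$. On $\mathcal G$, the vector $b$ touches fewer than $K^8$ nodes, and $U$ is $(1-\nu)$-Lipschitz. These statements hold for arbitrary labels.*

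**Proof.** For an untouched node, fewer than $K^{18}$ groups contain a heavy block. They contribute at most $\sqrt{K^{18}D/w}\le1/K\le\nu/2$ to $\|y_\tau\|$. The other groups contribute at most $\nu/2$. This proves the first claim.

There are at most $4wpD/\nu^2\le K^{25}$ heavy blocks. On $\mathcal G$, any $K^8$ touched nodes would together contain at least $K^8(K^{18}-K^8D)>K^{25}$ heavy blocks. This proves the second claim.

Now take $b,b'$ in the ball. Let $\mathcal A$ consist of the root, the nodes touched by $b$ or $b'$, and their children. Then $|\mathcal A|\le K^9$. Outside $\mathcal A$, both $\bar y_\tau$ and $c_\tau$ vanish at $b$ and $b'$.

For $\tau\in\mathcal A$, at most $K^{10}$ groups share a block with another node of $\mathcal A$. Let $d_\tau$ be the norm of $b-b'$ on the remaining groups of $\tau$. Then $\sum_{\tau\in\mathcal A}d_\tau^2\le\|b-b'\|^2$ and
$$\|y_\tau(b)-y_\tau(b')\|\le d_\tau+\sqrt{K^{10}/w}\,\|b-b'\| .$$
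It follows that
$$\Big(\sum_{\tau\in\mathcal A}\|y_\tau(b)-y_\tau(b')\|^2\Big)^{1/2}\le(1+1/K)\|b-b'\| .$$
The mapping $y_\tau\mapsto\bar y_\tau$ is nonexpansive. So is $(\bar y_\tau)\mapsto(c_\tau)$, because each coordinate is used at most once.

Finally, distinct vectors $v_\tau$ have inner products between $0$ and $D/w$. Their Gram matrix on $\mathcal A$ therefore has norm at most $1+1/K$. Hence $U$ has Lipschitz constant at most $(1-2\nu)(1+1/K)^2\le1-\nu$. ∎

**Lemma 7.** *For valid data, (22) satisfies Assumption 1 with $L=8$ and $R=\sqrt{2D}$, and $G$ is strongly monotone with modulus $\nu/6=14L/K$. If $z$ satisfies (3), an evaluation of $G$ at $z$ touches some $\tau_t$ with $t\ge D/2$.*

**Proof.** The Lipschitz bounds follow from Lemmas 5 and 6. With $b=2x-a$, we have
$$\Delta z^T\Delta G=\frac14\big(\|\Delta a\|^2+\|\Delta b\|^2\big)-\frac12\Delta a^T\Delta U\ge\frac\nu4\big(\|\Delta a\|^2+\|\Delta b\|^2\big)\ge\frac\nu6\|\Delta z\|^2 .$$

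To find the solution, consider the equations
$$\lambda_t=(1-2\nu)\sqrt{(1-\gamma)(\lambda_t-\nu)^2+\gamma(\lambda_{t-1}-\nu)^2},\qquad 0\le t<D, \tag{23}$$
where $\lambda_{-1}=1+\nu$. Put $l_t=1-(t+1)/(2D)$. On the box $\prod_t[l_t,1]$, the right-hand side of (23) is at most 1. By concavity of the square root and (16), it is at least
$$(1-2\nu)\big(l_t+\gamma/(2D)-\nu\big)\ge(1-2\nu)(l_t+2\nu)\ge l_t .$$
Brouwer's theorem therefore gives a solution of (23) with $1/2\le\lambda_t\le1$.

Let $a^*=\sum_t\lambda_tv_{\tau_t}$ and $b^*=g(a^*)$. The path nodes use disjoint blocks, so $\|b^*\|=\|a^*\|\le\sqrt D$. By (17), (19), and (21),
$$y_{\tau_t}(b^*)=\lambda_t\left(\sqrt{1-\gamma}\,e_0+\sqrt\gamma\,e_{\beta_{t+1}}\right).$$
Every other node has fewer than $D^2$ blocks in the support of $b^*$ and is untouched. Thus $c_\tau(b^*)=0$ off the path, and (23) gives $U(b^*)=a^*$. By (18), the point $z^*=((a^*+b^*)/2,a^*)$ solves the equation, and $\|z^*\|\le R$.

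Suppose that an evaluation at $z$ touches no $\tau_t$ with $t\ge D/2$. Each $y_{\tau_t}$ is nonexpansive as a function of its own blocks. Since $\nu\le1/6$, we obtain
$$5\|z-z^*\|^2\ge\|\Pi b-b^*\|^2\ge\frac D2\left(\frac12-\nu\right)^2\ge\frac{R^2}{36}.$$
So $\|z-z^*\|>R/14$, and strong monotonicity gives $\|F(z)\|>LR/K$. ∎

The following estimate says that a short summary of the table does not predict new random parities. Bounds of this kind are standard, see [19, 23], and we include a proof.

**Lemma 8.** *Let $\xi$ be uniform in $\{\pm1\}^M$, and let $Y$ be a $B$-bit function of $\xi$. Choose $q$ groups of $p$ indices, all indices being independent, uniform, and independent of $\xi$. Let $\chi_1,\dots,\chi_q$ be the corresponding products of signs. If $M\ge64(B+q+p+1)$, then replacing these products by independent uniform signs changes their joint law with $Y$ and the indices by at most $q2^{-p}$ in total variation.*

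**Proof.** We replace the products one at a time, starting from the last. For the $i$th replacement, fix the indices of the earlier groups and let $Y'=(Y,\chi_1,\dots,\chi_{i-1})$. This function of $\xi$ takes at most $2^{B+q}$ values.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y'$. The mean squared conditional bias of $\chi_i$, given $Y'$ and the indices of group $i$, equals
$$\mathbb E\big[(\xi^T\xi'/M)^p\big].$$
For fixed $\xi'$ and $Y'=y$, Hoeffding's inequality bounds the conditional probability of $|\xi^T\xi'|>M/4$ by $2\exp(-M/32)/\Pr(Y'=y)$. Summing over $y$, we find that the mean squared bias is at most
$$4^{-p}+2^{B+q+1}\exp(-M/32)\le2\cdot4^{-p}.$$
The replacement costs half the mean absolute bias, which is at most $2^{-p}$. ∎

Fix a deterministic $(T,S,Q)$-method. We may assume that it respects its limits on all inputs. Divide its run into $2T+1$ *segments*: the part of each round before the evaluation of $\Phi$, the part after it, and the computation of the output. In the last segment, add one evaluation of $G$ at the output point.

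Let $G^{(d)}$ be obtained from (22) by deleting the terms of $U$ that belong to $\tau_d$ and its descendants. It is determined by the data $\mathcal D_d$, which consist of $\beta_1,\dots,\beta_d$ and the positions and labels of all undeleted nodes.

In the *truncated run*, segment $i$ uses $G^{(iH)}$ in place of $G$. Let $\mathcal E_i$ be the event that an evaluation in this segment touches $\tau_{iH-1}$ or one of its descendants. By Lemma 6, the truncated run coincides with the actual run if no $\mathcal E_i$ occurs.

**Lemma 9.** *For $1\le i\le2T+1$, we have $\Pr(\mathcal E_i)\le11H/K^2$.*

**Proof.** Put $d=(i-1)H$. Before segment $i$, the truncated run depends only on $\xi$ and $\mathcal D_d$. By Lemma 5, an evaluation of $\Phi$ reads at most $r$ signs.

Given $\mathcal D_d$, everything available to the method at the start of the segment is determined by the state at the start of the current round and the signs read in that round. It is also determined by all signs read so far. Since $n\le3kr$, it is therefore determined by a string $Y_0$ of at most
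$$3kr\min\{S,T\}+r$$
bits, which is a function of $\xi$ and $\mathcal D_d$.

We first replace the labels of $\tau_d,\dots,\tau_{d+H-1}$ by independent uniform signs. To bound the effect, condition on $\beta$, the labels off the path, and the positions of all nodes other than these $H$ nodes. Let $Y$ consist of $Y_0$ and the labels of $\tau_0,\dots,\tau_{d-1}$. Then $Y$ is a function of $\xi$. The event $\mathcal E_i$ is determined by $Y$ and the positions and labels of the $H$ nodes.

Lemma 8 applies with $M=rA$ and $q=Hw$, because
$$3kr\min\{S,T\}+r+Dw+p+1\le5kr\min\{S,T\}=rA/64 .$$
By (16), the positions of a node are within $K^{-3}$ of independent positions in total variation. Accounting for this both before and after the replacement, we see that $\Pr(\mathcal E_i)$ changes by at most
$$Hw2^{-p}+2HK^{-3}\le3H/K^2. \tag{24}$$

It remains to bound the probability after the replacement. Let $G^\circ$ be the mapping with no deleted nodes in which $\tau_d$ and all its descendants have independent uniform labels, agreeing with the replaced ones. Run segment $i$ from the same starting information, using $G^\circ$. This run is independent of $\beta_{d+1},\dots,\beta_D$.

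On $\mathcal G$, the run touches at most $(Q+1)K^8$ nodes. A fixed node equals or descends from $\tau_{d+H-1}$ with conditional probability at most $2^{1-H}$. By (20), the probability of touching such a node is at most
$$4K^{-3}+(Q+1)K^8\,2^{1-H}\le8/K^2. \tag{25}$$
If no such node is touched, Lemma 6 shows that $G^\circ$ and the relabeled $G^{(iH)}$ give the same answers throughout the segment, and $\mathcal E_i$ does not occur. Adding (24) and (25) completes the proof. ∎

**Theorem 2.** *For every $k\ge2$, there is a constant $c>0$ with the following property. If $n\ge K^{48}$ and a randomized $(T,S,Q)$-method with $T,S,Q\ge1$ solves (3) under Assumption 1, then*
$$T\ge\frac{c}{\log^2(KQ)}\max\left\{\frac K{S^{2/(k-1)}},\ K^{(k-1)/(k+1)}\right\}. \tag{26}$$
*This remains true if $G$ is promised to be strongly monotone with modulus at least $L/K$.*

**Proof.** Suppose that (15) holds, and scale $L$ and $R$ to the values in Lemma 7. Fix the random seed of the method. By Lemma 9, some $\mathcal E_i$ occurs with probability at most $11D/(2K^2)\le6/K$.

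If the data are valid and no $\mathcal E_i$ occurs, the output touches no path node of depth at least $D/2$. By Lemma 7, it violates (3). Averaging over the seed, the probability that the data are valid and the method succeeds is at most $6/K$.

On the other hand, this probability is at least $(2/3)(1-2/K)$, which is a contradiction. Thus (15) fails. Using $\min\{S,T\}\le S$ and $\min\{S,T\}\le T$ in turn gives (26), after decreasing $c$ if necessary. ∎

## 4. The Optimal Trade-Off

In this section, we combine the two bounds. Let $T^*$ be the least $T\ge1$ for which a $(T,S,Q)$-method solves (3) under Assumption 1.

**Theorem 3.** *For every $k\ge2$, there are constants $c,C>0$ such that, for $n\ge K^{48}$, $S\ge C\ell^3$, and $Q=\lceil(nK)^C\rceil$,*
$$c\,\ell^{-2}\le\frac{T^*}{\max\{K/S^{2/(k-1)},\ K^{(k-1)/(k+1)}\}}\le C\ell^{8}. \tag{27}$$
*For $k=1$ and every $n$, a deterministic method has $T=O(\ell^2)$, $S=O(\ell^3)$, and $Q=(nK)^{O(1)}$.*

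**Proof.** The lower bound is Theorem 2. For the upper bound, let $C_0$ be the constant in the storage bound of Theorem 1, take $C\ge C_0$, and choose
$$N=\min\left\{\left\lfloor\big(S/(C_0\ell^3)\big)^{1/(k-1)}\right\rfloor,\ \left\lceil K^{1/(k+1)}\right\rceil\right\}.$$
Then $N^{k-1}=O(K^{(k-1)/(k+1)})$ and
$$K/N^2=O\big(\ell^6K/S^{2/(k-1)}+K^{(k-1)/(k+1)}\big).$$
This gives (27) for a sufficiently large $C$. For $k=1$, take $N=\lceil\sqrt K\rceil$ in Theorem 1. ∎

Table 1 lists several cases.

**Table 1: Optimal evaluations of $\Phi$ under the conditions of Theorem 3, up to factors polylogarithmic in $nK$.**

| Block size | With polylogarithmic $S$ | With general $S$ | Smallest $S$ giving the best count |
|---|---|---|---|
| $1$ | $1$ | $1$ | $1$ |
| $2$ | $K$ | $\max\{K/S^2,K^{1/3}\}$ | $K^{1/3}$ |
| $3$ | $K$ | $\max\{K/S,K^{1/2}\}$ | $K^{1/2}$ |
| $5$ | $K$ | $\max\{K/\sqrt S,K^{2/3}\}$ | $K^{2/3}$ |

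For $k\ge2$, saving a factor $\lambda$ in evaluations costs a factor of about $\lambda^{(k-1)/2}$ in storage. This continues until $S$ is comparable to the number of evaluations, after which more storage does not help.

The result also bears on the projection methods of Section 1. If $F$ has strong monotonicity modulus $L/K$, the hyperplane projection method with direction $-F$ and a suitable constant trial step reaches (3) in $O(K\log K)$ evaluations in exact arithmetic [24, Theorem 3.4]. It keeps only a few vectors. For $k\ge2$ and $n\ge K^{48}$, Theorem 2 shows that no method with polylogarithmic $S$ improves this worst-case count by more than a polylogarithmic factor. This holds for every choice of conjugate parameter and step length, even with polynomially many free evaluations of $G$.

## 5. Conclusions

For Lipschitz monotone equations with a cheap black-box coupling and an expensive separable part, we have determined the optimal number of expensive evaluations as a function of storage. The bounds match up to polylogarithmic factors for fixed block size, sufficiently large dimension, and at least polylogarithmic storage per unknown. With scalar blocks, low storage costs almost nothing. With blocks of two or more unknowns, low storage removes the whole polynomial advantage of separability.

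The bounds concern evaluations and stored bits, not arithmetic work, and we have not optimized the condition $n\ge K^{48}$. We do not know whether the dependence on storage is the same when $G$ is linear or is given explicitly.
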